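# Source Coding on Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal rate of blind compression for a memoryless source on an arbitrary finite dimensional state space. The memory may be any formally real Jordan algebra, the encoder only has to be affine in each letter, and the average error per letter must tend to zero. Once the source has been reduced to a minimal sufficient state space, long blocks can be coded if and only if this is the state space of a special Jordan algebra. The optimal rate is then the entropy of the mean state plus an excess. The excess is zero for real and complex density matrices, one qubit per letter for quaternionic density matrices, and $\lfloor d/2\rfloor-1$ qubits per letter for the ball of dimension $d\ge2$. It cannot be paid in classical bits.

## I. Introduction

Von Neumann entropy owes its place in information theory to a coding theorem: it is the memory per letter needed to store a long sequence of independent pure states [2]. Harremoës [1] argued that Jordan algebras are the natural setting for entropy and divergence, and remarked that implementing them on complex Hilbert spaces may come at a cost. Here we ask whether entropy keeps its meaning as a compression rate in this setting. Jordan algebras have no general tensor product, but a code does not need one. The letters are prepared independently, so it is enough that the encoder respects mixing in each letter.

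We find the rate for every finite dimensional state space, with a Jordan algebra as memory and vanishing average error per letter (Theorem 5). For a source without redundant degrees of freedom on a Jordan algebra, entropy is the rate exactly when all simple summands are real or complex matrix algebras. Quaternionic summands and spin factors have an explicit excess. If there is an octonionic summand, long blocks cannot be stored at any rate.

For density matrices and completely positive maps the rate was found by Koashi and Imoto [3], [4]; see [5], [6] for extensions. Those converses treat the encoder as a channel on the joint Hilbert space of the letters. Our encoders need not be positive on entangled states, and the observables responsible for the excess lie outside the Jordan algebra. The main step is to extract them from the memory by coherently repeating a measurement that the encoder itself defines. Compression in general probabilistic theories was studied in [7], [8], with letters and memory belonging to one theory with a given composition rule. Exact embeddings of single systems are classified in [9], exact sufficiency for positive maps is treated in [10], [11], and exact composites of Jordan algebras in [12]. None of these gives the rates below.

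## II. State spaces and Jordan algebras

### A. The positive cone

A *state space* $\mathcal S$ is a finite dimensional compact convex set. We regard it as the set of elements of trace 1 in a cone $V_+$ that spans a vector space $V$. Affine maps between state spaces extend to positive trace preserving linear maps. A *test* is an affine map $\mathcal S\to[0,1]$.

Let $\|x\|$ be the maximum of $f(x)$ over linear $f$ with $|f|\le1$ on $\mathcal S$. Affine maps between state spaces are contractions for this norm. We write $\|\Lambda-\mathrm{id}\|=\max_{x\in\mathcal S}\|\Lambda x-x\|$. The complex $N\times N$ density matrices are denoted $\mathcal D_N$, and the matrix trace is denoted $\mathrm{Tr}$.

### B. Representations

Jordan algebras are finite dimensional and formally real. The states are the positive elements of trace 1, the pure states are the primitive idempotents, and $\|x\|$ is the sum of the absolute values of the eigenvalues. The *rank* is $\mathrm{tr}\,1$. An algebra is *special* if it has no Albert summand. A *representation* is a unital Jordan homomorphism into the selfadjoint part of a C\*-algebra.

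We use the following facts from [13, Chs. 6–7]; see also [12]. A simple special algebra $J$ of rank $r$ generates a finite dimensional C\*-algebra $\mathcal A$ to which every representation of $J$ extends. The algebra $\mathcal A$ is a sum of one or two copies of the complex $mr\times mr$ matrices. In an irreducible representation each pure state is a projection of rank $m$, where $m$ is as follows.

| Type of $J$ | $m$ |
|---|---|
| Real or complex matrices | $1$ |
| Quaternionic matrices, $r\ge2$ | $2$ |
| Spin factor, with a ball of dimension $d\geq2$ as state space | $2^{\lfloor d/2\rfloor-1}$ |

If $\pi$ is irreducible then $x\mapsto\pi(x)/m$ embeds the states of $J$ in $\mathcal D_{mr}$, and the adjoint of $\pi$ is an affine left inverse. Every simple algebra of rank at least 4 is a real, complex or quaternionic matrix algebra.

### C. Entropy

The entropy of a state is $H(x)=-\mathrm{tr}[x\circ\ln x]$. It lies between 0 and the logarithm of the rank, and
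$$H(\pi(x)/m)=H(x)+\ln m. \tag{1}$$
The next lemma is Nayak's argument for random access codes [14].

**Lemma 1.** *Let $S_1,\dots,S_n$ be finite random variables, let $\sigma_S$ be a state of a Jordan algebra that depends on them, and for each $l$ let $O_l$ be the outcome of some measurement of $\sigma_S$. Then*
$$H(\mathbb E\sigma_S)-\mathbb EH(\sigma_S)\ge\sum_{l}I(S_l;O_l\mid S_1,\dots,S_{l-1}).$$

*Proof.* Information divergence decreases under measurements on any Jordan algebra (compare [15]). Indeed, two states and the unit generate a special subalgebra by the Shirshov–Cohn theorem. Embed its simple summands as above, weighted so that the trace is preserved. This embedding preserves divergence and has an affine left inverse, so the claim follows from the complex case. Hence Holevo's bound holds. Apply it to $S_l$ conditionally on $S_1,\dots,S_{l-1}$ and sum over $l$. The entropies telescope. ∎

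## III. Sources and codes

### A. Codes

A *source* is a random state $X$ in $\mathcal S$. Its mean is denoted $\rho$, and its letters $X_1,X_2,\dots$ are independent copies of $X$.

**Definition 2.** A *code* of length $n$ consists of

- a Jordan algebra $\mathcal M$, the *memory*;
- a map $\alpha$ from $\mathcal S^n$ to the states of $\mathcal M$ that is affine in each variable, the *encoder*;
- affine maps $\delta_1,\dots,\delta_n$ from the states of $\mathcal M$ to $\mathcal S$, the *decoders*.

Its *error* is
$$\frac1n\sum_{l=1}^n\mathbb E\,\|\delta_l(\alpha(X_1,\dots,X_n))-X_l\| .$$

The code is blind: the encoder receives the systems and is not told how they were prepared. Any rule for composing systems that admits independent preparations gives encoders of this form. We extend $\alpha$ to a multilinear map, which is positive on $V_+^n$. The decoders need not be compatible with each other.

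**Definition 3.** A pair $(Q,R)$ is *achievable* if there are codes with $n\to\infty$ and error tending to 0 such that $\mathcal M$ has rank at most $e^{nR+o(n)}$ and each simple summand of $\mathcal M$ has rank at most $e^{nQ+o(n)}$.

Thus $R$ measures the whole memory, and $Q$ measures what remains when classical memory is free.

### B. Sufficiency

A source is *irreducible* if the identity is the only affine map $\mathcal S\to\mathcal S$ that fixes $X$ almost surely. For instance, a source is irreducible if its support affinely spans $\mathcal S$.

**Proposition 4.** *There is an idempotent affine map $P:\mathcal S\to\mathcal S$ that fixes $X$ almost surely and such that $X$ is irreducible on $\mathcal S_0=P(\mathcal S)$. The set $\mathcal S_0$ is unique up to isomorphism. Codes on $\mathcal S$ and on $\mathcal S_0$ can be converted into each other with the same memory and no larger error.*

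*Proof.* The affine maps that fix $X$ almost surely form a compact convex monoid. The averaged powers of an element converge to an idempotent in the monoid, whose range is the set of fixed states of that element (compare [16, Lemma 4]). Choose an idempotent $P$ whose range has minimal dimension.

If $\Lambda:\mathcal S_0\to\mathcal S_0$ fixes $X$, the fixed states of $\Lambda P$ lie in $\mathcal S_0$ and have the same dimension, so $\Lambda=\mathrm{id}$. If $P'$ is another map with the stated properties, irreducibility shows that $P$ and $P'$ restrict to mutually inverse maps between their ranges. Codes are converted by composing with $P$ and the inclusion. ∎

We call $\mathcal S_0$ the *core* of the source. For density matrices it corresponds to the minimal sufficient Jordan algebra of [10].

If the core is the state space of a Jordan algebra, then $\rho$ is invertible in that algebra. Otherwise we could compress to the support of $\rho$ and replace the lost trace by $\rho$, which would fix $X$.

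### C. The coding theorem

**Theorem 5.** *Let $X$ be a source on a finite dimensional state space.*

1. *If the core is not the state space of a special Jordan algebra, there are $\epsilon>0$ and $n_0$ such that every code of length $n\ge n_0$ has error at least $\epsilon$, whatever its memory.*

2. *Let the core be the state space of $\bigoplus_kJ_k$, where the $J_k$ are simple and special with constants $m_k$. Write $\rho=\sum_kp_k\rho_k$, where $\rho_k$ is a state of $J_k$. Then $(Q,R)$ is achievable if and only if*
$$Q\ge Q^*=\sum_kp_k\bigl(H(\rho_k)+\ln m_k\bigr)$$
*and*
$$R\ge R^*=H(\rho)+\sum_kp_k\ln m_k .$$
*The entropies are calculated in the core.*

Since every $p_k$ is positive we get the following.

**Corollary 6.** *An irreducible source on a Jordan algebra can be coded at total rate $H(\rho)$ if and only if every simple summand is a real or complex matrix algebra.*

**Example 7.** Let the support of $X$ span the state space.

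- On quaternionic density matrices of rank at least 2 the rate is $H(\rho)+\ln2$, even if the memory is quaternionic. Quaternionic circuits can be simulated with one extra qubit in total [17], but independently prepared letters need one extra qubit each.
- On a ball of dimension $d\ge2$ the entropy is at most $\ln 2$, while the rate is at least $(\lfloor d/2\rfloor-1)\ln2$.
- On the Albert algebra, and on a square, no rate is achievable.

**Example 8.** Let $X$ take four affinely independent values in $\mathcal D_2$, and consider the source $\frac12(X\oplus X^{\mathsf T})$ in $\mathcal D_4$. Its core is $\mathcal D_2$ (compare [10]), so its rate is $H(\mathbb EX)$. With completely positive codes the rate is $H(\mathbb EX)+\ln2$ by [3]. Thus the larger class of codes can lower the rate.

*Proof of the direct part of Theorem 5.* This is Schumacher's code. We work on the core. Choose irreducible representations $\pi_k$ and put $\iota(x)=\bigoplus_k\pi_k(x_k)/m_k$. The eigenvalues of $\iota(\rho)$ form a distribution on pairs $(k,j)$, where $j$ labels the eigenvectors in block $k$. By (1) this distribution has entropy $R^*$, and the conditional entropy of $j$ given $k$ is $Q^*$.

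Let $\Pi$ project onto the product eigenvectors whose strings of labels are strongly typical. The memory consists of the Hermitian matrices on the range of $\Pi$ that are block diagonal with respect to $(k_1,\dots,k_n)$. It has rank at most $e^{nR^*+o(n)}$, and its blocks have rank at most $e^{nQ^*+o(n)}$.

The encoder forms $\iota(x_1)\otimes\dots\otimes\iota(x_n)$, compresses it by $\Pi$, and replaces the lost trace by a fixed state. Since $\mathrm{Tr}[\iota(\rho)^{\otimes n}\Pi]\to1$, the mean change in trace norm tends to 0 by the gentle measurement lemma [18]. Each decoder is a partial trace followed by the left inverse of $\iota$. ∎

The next two sections prove the converse.

## IV. Storing a single letter

### A. Approximate embeddings

An *$\epsilon$-embedding* of $\mathcal S$ is an affine map $\alpha:\mathcal S\to\mathcal D_N$ for which some affine $\delta:\mathcal D_N\to\mathcal S$ satisfies $\|\delta\alpha-\mathrm{id}\|\le\epsilon$. All estimates in this section are independent of $N$.

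The first part of the next lemma is essentially due to Müller and Garner [9]. Its proof uses the argument of Effros and Størmer [19].

**Lemma 9.**

1. *If $\mathcal S$ has $\epsilon$-embeddings for all $\epsilon>0$, then it is the state space of a special Jordan algebra.*

2. *Let $J$ be simple and special, and let $\gamma>0$. There is $\epsilon>0$ such that for every $\epsilon$-embedding $\alpha$ of the states of $J$ there are a finite dimensional Hilbert space $\mathcal H\supseteq\mathbb C^N$ and a representation $\pi$ of $J$ on $\mathcal H$ with*
$$\mathrm{Tr}[\alpha(u)\pi(u)]\ge1-\gamma\quad\text{for all pure states }u. \tag{2}$$

*Proof.* Consider a sequence with $\delta_j\alpha_j\to\mathrm{id}$. Let $A$ be the ordered space of affine functions on $\mathcal S$. Let $B$ be the C\*-algebra of bounded sequences $(b_j)$ of $N_j\times N_j$ matrices. Fix a free ultrafilter and define unital positive maps $\beta:A\to B_{\mathrm{sa}}$ and $E:B_{\mathrm{sa}}\to A$ by
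$$\beta(y)=(\delta_j^*y)_j,\qquad E(b)=\lim_j\alpha_j^*b_j .$$
Then $E\beta=\mathrm{id}$, and $E$ extends to a normal map on the bidual $B^{**}$.

Let $\omega$ be a relative interior point of $\mathcal S$, and let $s\in B^{**}$ be the support of the normal state $b\mapsto E(b)(\omega)$. Every state in $\mathcal S$ is dominated by a multiple of $\omega$. Hence $E(sbs)=E(b)$, and $E$ is faithful on $sB^{**}s$.

Put $\theta(y)=s\beta(y)s$, so that $E\theta=\mathrm{id}$. For $a=\theta(y)$, Kadison's inequality for the unital positive map $\theta E$ on $sB^{**}s$ gives $\theta E(a^2)\ge a^2$. The map $E$ annihilates the difference, so $a^2=\theta E(a^2)$. Thus $\theta$ is a unital order isomorphism of $A$ onto a Jordan algebra of selfadjoint operators. This proves part 1.

For part 2, suppose that no $\alpha_j$ in the sequence admits a representation satisfying (2). Identify $A$ with $J$ by the trace form. In a Jordan algebra the idempotents are the extreme points of the order interval $[0,1]$, and two of them are orthogonal exactly when their sum is at most 1. Therefore $\theta$ preserves spectral decompositions and is a representation. Extend it to $\mathcal A$ and add $\chi(\cdot)(1-s)$, where $\chi$ is any state of $\mathcal A$. This gives a unital completely positive map $\varphi:\mathcal A\to B^{**}$ with $E\varphi=\mathrm{id}$ on $J$.

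Since $\mathcal A$ is finite dimensional, $\varphi$ is a pointwise weak\* limit of unital completely positive maps into $B$. To see this, approximate its Choi matrices by positive matrices over $B$, take convex combinations to bring the image of 1 close to 1 in norm, and normalize (see [20, Sec. 2.3]). Taking one component of a good approximation, we get an index $j$ and a unital completely positive $\varphi_j$ with $\mathrm{Tr}[\alpha_j(u)\varphi_j(u)]\ge1-\gamma$ for all pure $u$. A Stinespring dilation of $\varphi_j$ satisfies (2), which is a contradiction. ∎

We shall need that the letter is also decoupled from any side information.

**Lemma 10.** *Let $J$ be simple and special of rank $r$, and let $\alpha$ and $\pi$ satisfy (2). Assume that $\alpha=\sum_v\alpha_v$ is a finite sum of positive linear maps. Then there are $\tau_v\ge0$ that commute with $\pi(J)$, with $\sum_v\mathrm{Tr}\,\tau_v=r$, such that*
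$$\sum_v\|\alpha_v(x)-\pi(x)\tau_v\|_1\le c\sqrt\gamma\,\|x\|\qquad(x\in J).$$
*The constant $c$ depends only on $J$.*

*Proof.* Put $F(x)=\bigoplus_v\alpha_v(x)$, and let $\pi$ act in the same way on each block. For pure $u$ the Cauchy–Schwarz inequality gives
$$\|(1-\pi(u))F(u)\|_1\le\sqrt\gamma.$$
Hence $\|\pi(u)F(u')\|_1\le\sqrt\gamma$ for pure $u'$ orthogonal to $u$. Writing 1 as a sum of $r$ orthogonal pure states that include $u$, we get $\|\pi(u)F(1)-F(u)\|_1\le r\sqrt\gamma$. By spectral decomposition,
$$\|\pi(x)F(1)-F(x)\|_1\le r\sqrt\gamma\,\|x\|. \tag{3}$$

Since $F(x)$ is selfadjoint, $\|[\pi(x),F(1)]\|_1\le2r\sqrt\gamma\|x\|$. The algebra $\mathcal A$ is spanned by finitely many words in elements of $J$. By the Leibniz rule there is therefore a constant $c'$ with $\|[\pi(g),F(1)]\|_1\le c'\sqrt\gamma$ for all unitaries $g\in\mathcal A$.

Let $\bigoplus_v\tau_v$ be the Haar average of $\pi(g)F(1)\pi(g)^*$. It commutes with $\pi(J)$, has trace $r$, and is within $c'\sqrt\gamma$ of $F(1)$. Now use (3). ∎

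### B. Extracting the letter

Let $J$ be simple and special, let $\rho$ be an invertible state of $J$, and put $h=H(\rho)+\ln m$. Fix a finite decomposition
$$\rho=\sum_za_z,\qquad a_z\ge0,\qquad a_0=\rho/2,\qquad\operatorname{span}\{a_z\}=J. \tag{4}$$

Let $\alpha=\sum_{w,y}\alpha_{w,y}$ be an affine map from the states of $J$ to $\mathcal D_N$, written as a finite sum of positive linear maps. Put $\sigma_w=\sum_y\alpha_{w,y}(\rho)$ and
$$U_w=\sum_{z,y}|z,y\rangle\otimes\alpha_{w,y}(a_z)^{1/2}\sigma_w^{-1/2}. \tag{5}$$
The inverse is taken on the support of $\sigma_w$. The operator $U_w$ is an isometry on this support and vanishes on its orthogonal complement. It performs the pretty good measurement of the pair $(z,y)$ coherently. If the new registers are traced out, it maps $\sigma_w$ to itself.

Start from the state $\sum_w|w\rangle\langle w|\otimes\sigma_w$, with a classical register $W$. Apply $U_w$ a total of $T$ times, with fresh registers each time. Let $Z$ and $Y$ be the quantum systems formed by all the $z$-registers and all the $y$-registers.

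The next proposition says that $Z$ ends up holding both the letter and a purification of a replacement for it. The mechanism is similar to quantum homogenization [21].

**Proposition 11.** *Let $\eta>0$. For every sufficiently large $T$ there is $\epsilon>0$ such that*
$$H(Z\mid YW)\ge2h-\eta$$
*whenever $\alpha$ is an $\epsilon$-embedding. Neither $T$ nor $\epsilon$ depends on $N$ or on the decomposition of $\alpha$.*

*Proof.* First let $\pi$ be an irreducible representation. Put $\hat\rho=\pi(\rho)/m$ and
$$L_z=\pi(a_z)^{1/2}\pi(\rho)^{-1/2},\qquad\Gamma(b)=\sum_zL_zbL_z^*.$$
The channel $\Gamma$ fixes the faithful state $\hat\rho$. If $b$ is a selfadjoint fixed point of $\Gamma^*$, then
$$\sum_z[b,L_z]^*[b,L_z]=\Gamma^*(b^2)-b^2 .$$
The right side has mean zero in $\hat\rho$, so $b$ commutes with every $L_z$, and hence with every $L_z^*L_z$. These operators span $\pi(\rho)^{-1/2}\pi(J)\pi(\rho)^{-1/2}=\pi(J)$, so $b$ is a scalar.

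Since $L_0=2^{-1/2}\cdot1$, the channel $\Gamma$ is the average of the identity and another channel, so its powers converge. Therefore $\Gamma^T(b)\to\mathrm{Tr}[b]\,\hat\rho$. Apply the isometry $\sum_z|z\rangle\otimes L_z$ a total of $T$ times to one half of a purification of $\hat\rho$. The state of the two halves tends to $\hat\rho\otimes\hat\rho$, and it has the same entropy as $Z$. Hence $H(Z)\to2h$ by (1). There are at most two irreducible representations, so for large $T$ we have $H(Z)\ge2h-\eta/2$ for each of them. Fix such a $T$.

Now let $\alpha$ be an $\epsilon$-embedding. Use Lemmas 9 and 10 with $v=(w,y)$, and put $\alpha'_{w,y}(x)=\pi(x)\tau_{w,y}$. Then
$$\Delta=\sum_{w,y,z}\|\alpha_{w,y}(a_z)-\alpha'_{w,y}(a_z)\|_1\le c\sqrt\gamma ,$$
which is arbitrarily small when $\epsilon$ is small. Define $\sigma'_w$ and $U'_w$ from $\alpha'$ by (5). The trace condition in Lemma 10 gives $\sum_w\mathrm{Tr}\,\sigma'_w=1$.

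Decompose $\mathcal H=\bigoplus_i\mathbb C^{mr}\otimes\mathcal F_i$ according to the irreducible representations. On each summand $\sigma'_w$ is a product operator. Likewise $U'_w$ is the tensor product of $\sum_z|z\rangle\otimes L_z$ with a partial isometry on $\mathcal F_i$ that produces $y$. In the primed process the state of $Z$ and $YW$ is therefore a mixture of product states, whose first factors have entropy at least $2h-\eta/2$. By concavity of conditional entropy, $H(Z\mid YW)\ge2h-\eta/2$ in this process.

It remains to compare the two processes. Write
$$U=\bigoplus_wU_w,\qquad\xi=\bigoplus_w\sigma_w^{1/2},$$
and define $U'$ and $\xi'$ in the same way. We regard $\xi$ and $\xi'$ as unit vectors for the Hilbert–Schmidt norm. The components of $U\xi$ are the operators $\alpha_{w,y}(a_z)^{1/2}$. The Powers–Størmer inequality $\|b^{1/2}-b'^{1/2}\|_2^2\le\|b-b'\|_1$ [22] gives
$$\|\xi-\xi'\|_2\le\sqrt\Delta,\qquad\|U\xi-U'\xi'\|_2\le\sqrt\Delta .$$
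Since $U$ is a contraction, $\|(U-U')\xi'\|_2\le2\sqrt\Delta$.

The primed process preserves each $\sigma'_w$, so the same bound holds with $U'^t\xi'$ in place of $\xi'$. Replacing one factor at a time, we obtain
$$\|U^T\xi-U'^T\xi'\|_2\le(2T+1)\sqrt\Delta .$$
The two states of $ZYW$ are thus within $2(2T+1)\sqrt\Delta$ in trace norm. Conditional entropy has a modulus of continuity that depends only on the dimension of $Z$ [23], and this dimension is fixed. A sufficiently small $\epsilon$ therefore gives the result. ∎

## V. The converse

By Proposition 4 we may assume that the source is irreducible on $\mathcal S$. Consider a sequence of codes with $n\to\infty$ and error tending to 0. Define
$$\Lambda_l(x)=\delta_l(\alpha(\rho,\dots,x,\dots,\rho)),$$
with $x$ in position $l$. We call $l$ *$\epsilon$-good* if $\|\Lambda_l-\mathrm{id}\|\le\epsilon$.

By convexity, the average over $l$ of $\mathbb E\|\Lambda_lX-X\|$ tends to 0. This expectation is a continuous function on the compact set of affine maps $\mathcal S\to\mathcal S$, and it vanishes only at the identity. Hence, *for every $\epsilon>0$, the fraction of letters that are $\epsilon$-good tends to 1.*

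### A. Memories of low rank

A spin factor has rank 2 however large its dimension is, so it might seem to be a cheap memory. We show that neither spin factors nor Albert algebras help in storing long blocks.

Write $V_+$ as a direct sum of indecomposable cones, with projections $P_k$. The next lemma rests on the fact that the identity is extreme on an indecomposable cone [24].

**Lemma 12.** *Let $f$ be a continuous, positively homogeneous function on the positive linear maps $V\to V$. Assume that $f(\sum_kt_kP_k)\ge0$ for all $t_k\ge0$. For every $\eta>0$ there is $\epsilon>0$ such that*
$$\sum_v\min\{f(\Lambda_v),0\}\ge-\eta$$
*for all finite families of positive maps with $\|\sum_v\Lambda_v-\mathrm{id}\|\le\epsilon$.*

*Proof.* If $\Lambda$ and $\mathrm{id}-\Lambda$ are positive, every extreme ray of $V_+$ consists of eigenvectors of $\Lambda$. Each summand of $V_+$ then splits along the eigenspaces, so $\Lambda=\sum_kt_kP_k$.

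A family $(\Lambda_v)$ defines a measure of bounded mass on a compact base of the cone of positive maps. If the lemma failed, a weak limit of such measures would satisfy $\int\Lambda\,d\mu=\mathrm{id}$ and $\int\min\{f,0\}\,d\mu\le-\eta$. By the first paragraph, the integral of $\Lambda$ over any Borel set lies in the closed cone generated by the $P_k$. So $\mu$ is supported on that cone, where $f\ge0$. This is a contradiction. ∎

**Proposition 13.** *If $\mathcal S$ is not a simplex, the weight that $\alpha(\rho,\dots,\rho)$ gives to the simple summands of rank at most 3 tends to 0.*

*Proof.* Some summand of $V_+$, say the first, is not a ray. We can write
$$P_1\rho=\tfrac p2(\omega_0+\omega_1)$$
with $p>0$ and distinct states $\omega_0,\omega_1$ in this summand. Otherwise $P_1X$ would lie on a single ray almost surely, and collapsing the summand onto that ray would contradict irreducibility. Write $\rho-P_1\rho=(1-p)\omega_*$. Choose a test $\phi$ with $\phi(\omega_0)\ne\phi(\omega_1)$. Let $\kappa>0$ be the mutual information between a fair bit $a$ and the outcome of $\phi$ on $\omega_a$.

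Let $S_1,\dots,S_n$ be independent with values $0,1,*$ and probabilities $p/2,p/2,1-p$. Encode the states $\omega_{S_l}$. Let $C$ be the label of the simple summand in which the memory is found, and let $G$ be the event that this summand has rank at most 3. Let $O_l$ be the outcome of the test $\phi\delta_l$. Lemma 1, applied conditionally on each value of $C$, gives
$$\sum_lI_l\le\ln3, \tag{6}$$
where
$$I_l=\sum_{c\in G}\Pr(C=c)\,I(S_l;O_l\mid S_1,\dots,S_{l-1},C=c).$$

Fix $l$, and split $\Lambda_l=\sum_v\Lambda_v$ into positive maps according to the value $v$ of $(S_1,\dots,S_{l-1},C)$. Any positive map $\Lambda$ defines a table with three rows and two columns. Row $a$ has the entries
$$\Pr(S_l=a)\,\phi(\Lambda\omega_a)\quad\text{and}\quad\Pr(S_l=a)\,(\mathrm{tr}-\phi)(\Lambda\omega_a).$$
For $\Lambda=\Lambda_v$ this table gives the joint probabilities of $v$, $S_l$ and $O_l$.

Let $f(\Lambda)$ be the total mass of the table times the mutual information of the normalized table, minus $\kappa$ times the mass of rows 0 and 1. This function is continuous and positively homogeneous. For $\Lambda=\sum_kt_kP_k$, rows 0 and 1 are proportional to the table that defines $\kappa$, so $f(\Lambda)\ge0$ by the chain rule. By Lemma 12,
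$$I_l\ge\kappa\Pr(G,\,S_l\ne*)-\eta$$
for all $\epsilon$-good $l$, where $\eta$ is arbitrarily small when $\epsilon$ is small.

By the law of large numbers, the average over $l$ of $\Pr(G,\,S_l\ne*)$ is $p\Pr(G)+o(1)$. Since every $I_l$ is nonnegative, (6) gives $\kappa p\Pr(G)\le\eta+o(1)$ for every $\eta>0$. ∎

Assume that $\mathcal S$ is not a simplex. Collapse all summands of the memory of rank at most 3 to one summand of rank 1. By Proposition 13 the error still tends to 0. The remaining summands are matrix algebras, which we embed in complex matrix algebras of at most twice the rank. This does not change the rates. We may therefore assume that *the memory consists of block diagonal complex matrices*. The decoders extend to all density matrices by discarding the off-diagonal blocks.

*Proof of part 1 of Theorem 5.* If the assertion fails, there is a sequence of codes as above. A simplex is the state space of a special Jordan algebra, so $\mathcal S$ is not a simplex. After the reduction, the good letters give $\epsilon$-embeddings of $\mathcal S$ for every $\epsilon>0$. This contradicts Lemma 9. ∎

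### B. The rate

*Proof of the converse in part 2 of Theorem 5.* Let $K=(K_1,\dots,K_n)$ be independent labels with distribution $(p_k)$, and put $\sigma_K=\alpha(\rho_{K_1},\dots,\rho_{K_n})$. Measuring the summand of a decoded $\epsilon$-good letter recovers $K_l$ with error probability at most $\epsilon$. Lemma 1, independence and Fano's inequality give
$$\ln\operatorname{rank}\mathcal M\ge nH(p)+\mathbb EH(\sigma_K)-o(n). \tag{7}$$
If $\mathcal S$ is a simplex then $R^*=H(p)$ and $Q^*=0$, and we are done. Otherwise we may assume that the memory is complex and block diagonal.

Let $C$ be the label of the block, and let $\sigma_{K,C}$ be the normalized state of the memory given $K$ and $C$. We shall prove that
$$\mathbb EH(\sigma_{K,C})\ge nQ^*-o(n). \tag{8}$$
This suffices. The left side is at most the logarithm of the largest block size, which gives $Q\ge Q^*$. It is also at most $\mathbb EH(\sigma_K)$, so (7) gives $R\ge H(p)+Q^*=R^*$.

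Choose decompositions $\rho_k=\sum_za_{k,z}$ as in (4), using a common index set and adding zeros if necessary. For given values of $K$ and $C$, let $b(z_1,\dots,z_n)$ be block $C$ of
$$\alpha(a_{K_1,z_1},\dots,a_{K_n,z_n}),$$
scaled so that the sum over all $z_1,\dots,z_n$ equals $\sigma_{K,C}$. These operators are positive. This is the only form of positivity of the encoder that the construction requires. Starting from $\sigma_{K,C}$, apply the isometry
$$\sum_{z_1,\dots,z_n}|z_1,\dots,z_n\rangle\otimes b(z_1,\dots,z_n)^{1/2}\sigma_{K,C}^{-1/2}$$
a total of $T$ times. Let $Z_l$ consist of the $T$ registers belonging to letter $l$.

Purify the initial state of the memory. At the end the memory and its purifying system both have entropy $H(\sigma_{K,C})$, and together they purify $Z_1\cdots Z_n$. Subadditivity, followed by the chain rule and strong subadditivity, gives
$$2\,\mathbb EH(\sigma_{K,C})\ge H(Z_1\cdots Z_n\mid KC)\ge\sum_lH\bigl(Z_l\mid(Z_j)_{j\ne l}\,KC\bigr). \tag{9}$$

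Fix $\eta>0$, and choose $T$ and $\epsilon$ such that Proposition 11 applies to every pair $(J_k,\rho_k)$. Let $l$ be $\epsilon$-good and condition on $K_l=k$. Put
$$w=\bigl((K_j)_{j\ne l},C\bigr),\qquad y=(z_j)_{j\ne l}.$$
For $x\in J_k$ let $\alpha_{w,y}(x)$ be block $C$ of the encoder evaluated at $x$ in position $l$ and at $p_{K_j}a_{K_j,z_j}$ in each other position $j$. These maps are positive, and their sum is $x\mapsto\alpha(\rho,\dots,x,\dots,\rho)$.

This sum is an $\epsilon$-embedding of the states of $J_k$. As decoder we take $\delta_l$ followed by the retraction $x\mapsto x_k+(1-\mathrm{tr}\,x_k)\rho_k$. The isometry above is exactly (5) for this decomposition. By Proposition 11, term $l$ in (9) is at least
$$\sum_kp_k\bigl(2H(\rho_k)+2\ln m_k-\eta\bigr)=2Q^*-\eta .$$

There are $o(n)$ other terms, and each is at least $-\ln\dim Z_l$, which does not depend on $n$. Since $\eta$ was arbitrary, (8) follows. ∎

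## VI. Conclusion

Entropy is defined by the same formula on all Jordan algebras. For irreducible sources and Jordan memories, it is the rate of blind compression only when the algebra is a sum of real and complex matrix algebras. For the other special algebras the optimal code is to represent each letter on a complex Hilbert space and then compress. Nothing is gained from exotic memories or from encoders that are positive only on product states.

Our converse is a weak converse, and its constants come from compactness. We have not determined the rate at a fixed positive error, or the rate when the memory is a convex set that does not come from a Jordan algebra.
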